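# Drawing categories from unequal urns: which multiplicities give interlacing Bernoulli sums?

Claude

*Autonomous unpublished manuscript*

## Abstract

Enrichment tests often count categories, such as gene families, that contain unequal numbers of objects. When every category has the same multiplicity, the number of distinct categories drawn from an urn is distributed as a sum of independent Bernoulli variables. Here, I ask which unequal multiplicities preserve this structure, and find that the answer is arithmetical. Two multiplicities $m<m'$ preserve it, for all numbers of categories and all sample sizes, if and only if $m'-m$ divides $m$. For an arbitrary set of multiplicities, every urn gives Bernoulli sums whose success probabilities interlace from one sample size to the next if and only if the set lies in a multiple of $\{2k,2k+1,2k+2\}$ for some integer $k\ge1$. These are also exactly the sets for which the count always has a monotone likelihood ratio in the sample size. The Bernoulli representation extends to the intersection across any number of such urns, provided that all but one have equal multiplicities or randomly permuted labels. Finally, for sampling with replacement using two probabilities, I show that the count is always a Bernoulli sum exactly when their ratio is $(k+1)/k$.

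## 1 Introduction

When gene lists from different species are compared, the objects that are matched are often families of homologous genes. Duplication makes these families unequal in size. Kalinka [1] modelled such comparisons by drawing without replacement from several urns with the same $n$ categories, and counting the categories seen in every sample. He derived the distribution for urns with one ball per category, and for two urns of which one contains duplicates. The latter is a triple sum with no apparent closed form. As a route to more general cases, he proposed studying the number of distinct categories drawn from a single urn.

The singleton distributions have a structure that their formulas do not show. Vatutin and Mikhailov [2] proved that they are *Bernoulli sums*, that is, laws of sums of independent Bernoulli variables. The same holds for the classical occupancy distribution [3]. This property gives log-concavity, the position of the mode and tail bounds, with no need for a closed form [4].

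Less is known for unequal categories. Pemantle [5] conjectured that the number of categories seen in independent draws with arbitrary probabilities is ultra-log-concave, as a Bernoulli sum would be. Kahn and Neiman [6] showed that it need not even be log-concave. There are general limit theorems for unequal probabilities [7, 8], and recent exact work on intersections treats singleton urns [9]. I know of no earlier classification of the multiplicities for which the exact structure survives.

Imagine, then, that we may use any number of categories, but that their multiplicities must come from a given set $\mathcal M$. For which $\mathcal M$ is the number of categories drawn always a Bernoulli sum? And for which $\mathcal M$ is seeing more categories always evidence that more balls were drawn?

Both properties can fail in small urns. Take one triplicate and 14 singletons. The probability generating functions of the number of categories in two and in three draws are

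$$
\frac{3t+133t^2}{136}\qquad\text{and}\qquad\frac{t+42t^2+637t^3}{680}.
$$

The second has non-real zeros, so it is not a Bernoulli sum. Moreover $42/1<133/3$, so seeing two categories rather than one favours the *smaller* sample.

One might expect both properties to hold whenever the multiplicities are close together, but this is also false. They always hold for $\{1,2\}$ and $\{100,102\}$, and can fail for $\{101,103\}$. Call a non-empty set **admissible** if it is contained in

$$
\{2kd,\ (2k+1)d,\ (2k+2)d\}\tag{1}
$$

for some integer $k\geq1$ and real $d>0$. A pair $m<m'$ is admissible exactly when $m/(m'-m)$ is an integer. Admissible urns include Kalinka's urns with duplicates, and all urns whose balls are divided as evenly as possible among the categories.

Below, I show that admissible multiplicities always give Bernoulli sums that interlace as the sample grows, and hence a monotone likelihood ratio. I then show that every other set can violate the likelihood ratio property. For pairs, and for sets of consecutive integers, admissibility is necessary even for log-concavity (Theorem 1). The last two sections treat intersections across $N$ urns (Theorem 2) and sampling with replacement (Theorem 3).

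## 2 Drawing from a single urn

Consider an urn with $n\ge1$ categories, of multiplicities $m_1,\dots,m_n\ge1$, and $M=\sum_i m_i$ balls. Let $C_a$ be the number of distinct categories among $a$ balls drawn without replacement, where $0\le a\le M$, and let $G_a(t)=\mathbb E(t^{C_a})$. The *total* of a set of categories is the sum of their multiplicities.

### 2.1 Bernoulli sums and interlacing

First, I collect some standard facts [4, 10]. A random variable $Y$ in $\{0,\dots,n\}$ is a Bernoulli sum if and only if its generating function $G$ has only real zeros. In that case

$$
G(t)=\prod_{j=1}^n(1-p_j+p_jt),\qquad 1\ge p_1\ge\dots\ge p_n\ge0,
$$

and the distribution is log-concave. Throughout, log-concavity includes the absence of internal zeros.

Let $Y^*$ be a second Bernoulli sum, with generating function $G^*$ and success probabilities $p_j^*$. Write $Y\preceq Y^*$ if the success probabilities interlace:

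$$
p_1^*\ge p_1\ge p_2^*\ge p_2\ge\dots\ge p_n^*\ge p_n .
$$

The substitution $x=1/(1-t)$ preserves the upper half-plane and turns $G^*/G$ into $\prod_j(x-p_j^*)/\prod_j(x-p_j)$. By the partial fraction criterion for interlacing, $Y\preceq Y^*$ is equivalent to each of the following:

$$
\operatorname{Im}\frac{G^*(t)}{G(t)}\ge0\quad\text{whenever }\operatorname{Im}t>0,\tag{2}
$$

$$
\frac{G^*(t)}{G(t)}=1+\sum_{j=1}^n\frac{r_j(t-1)}{1-p_j+p_jt}\quad\text{for some }r_j\ge0.\tag{3}
$$

Interlacing implies the likelihood ratio order $Y\le_{\rm lr}Y^*$, which means that

$$
\mathbb P(Y^*=c')\,\mathbb P(Y=c)-\mathbb P(Y^*=c)\,\mathbb P(Y=c')\ge0\qquad(c<c').\tag{4}
$$

To see this, let $h_c$ be the coefficients of $G(t)/(1-p_j+p_jt)$. They are log-concave, and the $j$th term of Equation 3 contributes $r_j(h_ch_{c'-1}-h_{c-1}h_{c'})\ge0$ to Equation 4.

### 2.2 Sets of categories with a given total

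Define

$$
F(y)=\prod_{i=1}^n(1+zy^{m_i})=\sum_{s\in S}E_s(z)\,y^s ,\tag{5}
$$

where $S$ is the set of possible totals. The polynomial $E_s$ counts the sets of total $s$ by their number of categories.

The generating function $G_a(t)$ is the coefficient of $x^a$ in $\prod_i\big(1+t((1+x)^{m_i}-1)\big)$, divided by $\binom Ma$. Hence

$$
G_a(t)=\frac{(M-a)!}{M!}\,(1-t)^n\,F^{(a)}(1),\qquad z=\frac t{1-t},\tag{6}
$$

with derivatives taken in $y$. Note that $\operatorname{Im}z>0$ if and only if $\operatorname{Im}t>0$.

Let $H$ be the set of $z\ne0$ whose argument $\theta$ lies in $[0,\pi)$. The main step is to show that, on $H$, the coefficients $E_s(z)$ turn in one direction as $s$ increases. The induction requires a stronger statement.

**Lemma.** *Suppose that the multiplicities form an admissible set.*

*(a) For $s\in S$, the polynomial $E_s$ has no zero in $H$. It therefore has a continuous argument $\omega_s(z)$ on $H$ with $\omega_s(1)=0$.*

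*(b) Let $s,s'\in S$, and let $\ell$ be an integer such that $\ell m_i\ge s'-s$ for every $i$. Then $\omega_{s'}-\omega_s\le\ell\theta$ on $H$.*

*Proof.* If all multiplicities equal $m$, then $E_{jm}=\binom njz^j$ and $\omega_s=s\theta/m$, so both claims hold. This covers $n=1$. Now suppose that the multiplicities are not all equal, and use induction on $n$.

Remove any one category, of multiplicity $r$, and mark the quantities of the remaining urn with a tilde. That urn is again admissible, and

$$
E_s=\tilde E_s+z\tilde E_{s-r},\tag{7}
$$

where a term is absent if its index is not in $\tilde S$. The terms that are present have continuous arguments $\tilde\omega_s$ and $\theta+\tilde\omega_{s-r}$.

Suppose that both are present. By Equation 1 we have $r\le2m_i$ for all $i$. Claim (b) for the smaller urn, with $\ell=0$ and with $\ell=2$, therefore gives

$$
0\le\tilde\omega_s-\tilde\omega_{s-r}\le2\theta .
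$$

Thus the arguments of the two terms differ by at most $\theta<\pi$, and their difference is the principal argument of $\zeta=z\tilde E_{s-r}/\tilde E_s$. In particular the terms cannot cancel, which proves (a).

We also have $\omega_s=\tilde\omega_s+\operatorname{Arg}(1+\zeta)$, and $\operatorname{Arg}(1+\zeta)$ lies between $0$ and $\operatorname{Arg}\zeta$. So, whichever category is removed, $\omega_s$ lies between the smallest and largest arguments of the terms present in Equation 7.

For (b), put $\lambda(x)=\ell x-(s'-s)$, so that $\lambda(m_i)\ge0$ for all $i$. If $s=s'$, then $\ell\geq 0$ and there is nothing to prove, so assume $s\neq s'$. I claim that some multiplicity $r$ in the urn satisfies

$$
\lambda(m_i)\ge|m_i-r|\qquad\text{for every }i.\tag{8}
$$

Let $u<v$ be the smallest and largest multiplicities, and let $D=v-u$. There are three cases.

1. If $\lambda(v)\ge D$, take $r=u$. The affine function $\lambda(x)-(x-u)$ is non-negative at $u$ and at $v$, and hence between them.
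2. If $\lambda(u)\ge D$, take $r=v$, and argue in the same way.
3. Otherwise $\lambda(u)$ and $\lambda(v)$ both lie in $[0,D)$. They differ by $\ell D$, so $\ell=0$ and $\lambda$ is the constant $s-s'\in(0,D)$. If the urn had only two multiplicities, then $D$ would divide both, and hence would divide $s-s'$, which is impossible. So the multiplicities are $u$, $(u+v)/2$ and $v$, all multiples of $D/2$. It follows that $\lambda=D/2$, and we take $r=(u+v)/2$.

Remove a category of this multiplicity $r$. Let $\varepsilon,\varepsilon'\in\{0,1\}$ be such that $s-\varepsilon r$ and $s'-\varepsilon'r$ lie in $\tilde S$, and put $\eta=\varepsilon'-\varepsilon$. Equation 8 gives

$$
(\ell-\eta)m_i-(s'-s-\eta r)=\lambda(m_i)-\eta(m_i-r)\ge0 .
$$

The induction hypothesis, with $\ell-\eta$ in place of $\ell$, now yields

$$
(\varepsilon'\theta+\tilde\omega_{s'-\varepsilon'r})-(\varepsilon\theta+\tilde\omega_{s-\varepsilon r})\le\ell\theta .
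$$

So the argument of each term of $E_{s'}$ in Equation 7 exceeds the argument of each term of $E_s$ by at most $\ell\theta$. The same is then true of $\omega_{s'}$ and $\omega_s$. ∎

Since $E_0=1$ and $E_M=z^n$, the case $\ell=0$ gives

$$
0\le\omega_s\le\omega_{s'}\le n\theta\qquad(s\le s'\text{ in }S).\tag{9}
$$

The rest of this section uses the multiplicities only through Equation 9.

### 2.3 Samples of any size

To pass from $F$ to its derivatives, I apply Descartes' rule of signs to its real projections. Sendov and Sendov [11] used this device for polynomials with non-negative coefficients along a ray; see also Anari [12]. The rule states that the number of positive zeros of a non-zero real polynomial, counted with multiplicity, is at most the number of sign changes in its coefficients, and has the same parity.

Call a non-zero real polynomial *exact* if it has as many distinct positive zeros as sign changes. Its positive zeros are then simple.

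If $g$ is exact and $g'\not\equiv0$, then $g'$ is exact. Indeed, let $g$ have $V$ sign changes, and let $g'$ have $V'$ sign changes and $Z$ positive zeros, counted with multiplicity. Between consecutive positive zeros of $g$ there is a zero of $g'$ of odd multiplicity. Hence $V-1\le Z\le V'\le V$, and parity forces $Z=V'$. A multiple positive zero of $g'$ would give $Z\ge V+1$, so there is none.

Now fix $z$ with $\operatorname{Im}z>0$. As $y$ runs over $(0,\infty)$, the argument of each factor $1+zy^{m_i}$ increases strictly from $0$ to $\theta$. The continuous argument $\varphi(y)$ of $F(y)$ therefore increases strictly from $0$ to $n\theta$. For real $\psi$, consider the real polynomial

$$
g_\psi(y)=\operatorname{Im}\big(e^{-\mathrm i\psi}F(y)\big)=|F(y)|\sin(\varphi(y)-\psi)=\sum_{s\in S}|E_s|\sin(\omega_s-\psi)\,y^s .
$$

It has one positive zero for each point of $\psi+\pi\mathbb Z$ in $(0,n\theta)$. A sign change between consecutive non-zero coefficients, with indices $s<s'$, requires such a point in $(\omega_s,\omega_{s'})$. By Equation 9, these intervals are disjoint and lie in $(0,n\theta)$. So $g_\psi$ has no more sign changes than distinct positive zeros, and is exact. Hence all of its non-zero derivatives are exact.

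Let $u$ be the smallest multiplicity, and suppose that $a\le M-u$. The two highest terms of $F^{(a)}$ are

$$
Az^ny^{M-a}+Bz^{n-1}y^{M-a-u},\qquad A,B>0 .
$$

These two coefficients have a non-real ratio, so $g_\psi^{(a)}\not\equiv0$ for every $\psi$. Put

$$
\Delta(y)=\operatorname{Im}\Big(F^{(a+1)}(y)\,\overline{F^{(a)}(y)}\Big).
$$

If $\Delta(y_0)=0$ for some $y_0>0$, then $F^{(a)}(y_0)$ and $F^{(a+1)}(y_0)$ lie on a common line $e^{\mathrm i\psi}\mathbb R$. This makes $y_0$ a multiple zero of the exact polynomial $g^{(a)}_\psi$, which is impossible. Thus $\Delta$ has constant sign on $(0,\infty)$. Its leading coefficient is $uAB|z|^{2n-2}\operatorname{Im}z>0$, and so $\Delta(1)>0$.

By Equation 6, we have $G_a(t)\ne0$ and $\operatorname{Im}(G_{a+1}(t)/G_a(t))>0$ whenever $\operatorname{Im}t>0$ and $a\le M-u$. If $a>M-u$, then every category is drawn and $G_a(t)=t^n$. So every $G_a$ has only real zeros, and Equation 2 holds for each consecutive pair. For admissible multiplicities, every $C_a$ is therefore a Bernoulli sum, and

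$$
C_0\preceq C_1\preceq\dots\preceq C_M.\tag{10}
$$

The same conclusion holds for any individual urn, admissible or not, in which a set with more categories always has a larger total. In such an urn each $E_s$ is a positive multiple of a power $z^c$, with $c$ non-decreasing in $s$, so Equation 9 is immediate.

## 3 Inadmissible cases

Let $W_a(c)$ be the number of samples of size $a$ that contain exactly $c$ categories. Let $T_a(c)$ be the number of sets of $c$ categories with total at least $a$. For $c\le a$, a set of $c$ categories with total $s$ is the set seen in some sample if and only if $s\ge a$, and it arises from at most $2^s$ samples. Hence

$$
T_a(c)\le W_a(c)\le2^{c\max_i m_i}\,T_a(c)\qquad(c\le a).\tag{11}
$$

In each construction below, $a$, $c$ and the values of the multiplicities are fixed, while the numbers of categories grow with an integer $R$. Thus $W_a(c)$ and $T_a(c)$ have the same order.

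### 3.1 Loss of log-concavity

Suppose that $m<m'$ and that $m'-m$ does not divide $m$. Write $m=kd$ and $m'=(k+h)d$, where $d=\gcd(m,m')$. Then $h\ge2$, and $h$ is coprime to $k+h$.

Take $k$ categories of multiplicity $m'$ and $R$ of multiplicity $m$, and draw $a=km'=(k+h)m$ balls. We have $T_a(k)=1$ and $T_a(k+h)\ge\binom R{k+h}$.

A set of $k+1$ categories, of which $i$ have multiplicity $m$, has total $a+m'-ihd$. This is at least $a$ only if $i\le(k+h)/h$. Therefore

$$
W_a(k+1)=O\big(R^{\lfloor(k+h)/h\rfloor}\big).
$$

Log-concavity would require $W_a(k+1)^h\ge W_a(k)^{h-1}W_a(k+h)$. Since $h\lfloor(k+h)/h\rfloor<k+h$, this fails for large $R$.

### 3.2 Loss of the likelihood ratio order

Suppose that $a\ge c+1$, and that a sequence of urns has these two properties:

1. No set of $c$ categories has total $a$, but some such set has a larger total.
2. Some sets of $c+1$ categories have total $a$, and $T_{a+1}(c+1)/T_a(c+1)\to0$.

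The first says that $T_{a+1}(c)=T_a(c)>0$. By Equation 11, we eventually have

$$
W_{a+1}(c+1)\,W_a(c)<W_{a+1}(c)\,W_a(c+1),
$$

and so $C_a\le_{\rm lr}C_{a+1}$ fails.

Now assume that the likelihood ratio order holds for all urns with multiplicities in $\mathcal M$. Two constructions will show that $\mathcal M$ is admissible.

For the first, let $u\in\mathcal M$, and call $m-u$ the *excess* of a multiplicity $m>u$. Suppose that we can list $c$ members of $\mathcal M$ larger than $u$, with repetition allowed, whose excesses sum to more than $u$, while no sublist has excesses summing to exactly $u$. Form an urn from this list and $R$ categories of multiplicity $u$, and take $a=(c+1)u$.

The total of any $c$ categories is $cu$ plus the excesses of a sublist, which gives property 1. Among sets of $c+1$ categories, $\binom R{c+1}$ have total $a$ and only $O(R^c)$ have a larger total, which gives property 2. Hence no such list exists. This has two consequences.

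- If $u<v$ lie in $\mathcal M$, then $v-u$ divides $u$, and hence also $v$. Otherwise, sufficiently many copies of $v$ would form such a list.
- If $u<w<v$ lie in $\mathcal M$, with gaps $\alpha=w-u$ and $\beta=v-w$, then $\alpha$ divides $\beta$. Otherwise, list $u/\alpha-1$ copies of $w$ and one of $v$. The excesses sum to $u+\beta$. A sublist without $v$ has excess less than $u$, and a sublist with $v$ has excess not divisible by $\alpha$.

For the second construction, keep $u<w<v$ and suppose that $\beta$ does not divide $\alpha$. Put $c=v/\beta-1$ and $a=cv-\alpha$. Take $R^{v+1-m}$ categories of each multiplicity $m\in\{u,w,v\}$.

The total of $c$ categories has the form $cv-i\beta-j(\alpha+\beta)$ with $i,j\ge0$. It can equal $cv>a$ but cannot equal $a$, which gives property 1.

On the other hand, $c$ categories of multiplicity $w$ and one of multiplicity $u$ have total exactly $a$. In particular $a\ge c+1$. For each attainable total $s$, the number of sets of $c+1$ categories with that total has order $R^{(c+1)(v+1)-s}$. This gives property 2, and a contradiction.

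Thus $\alpha$ and $\beta$ divide each other, so any three members of $\mathcal M$ form an arithmetic progression. It follows that $\mathcal M$ has at most three members. If it has three, then $v-u=2\alpha$ divides $u$, which is the form in Equation 1. If it has two, their difference divides both. In every case $\mathcal M$ is admissible.

### 3.3 The classification

A set of consecutive integers is inadmissible exactly when it contains $m$ and $m+2$ for some odd $m$. Section 3.1 applies to this pair. Combining the results of Sections 2 and 3 now gives the following.

**Theorem 1.** *For a non-empty set $\mathcal M$ of positive integers, the following are equivalent.*

*(i) $\mathcal M$ is admissible.*

*(ii) For every urn with multiplicities in $\mathcal M$, each $C_a$ is a Bernoulli sum and $C_0\preceq C_1\preceq\dots\preceq C_M$.*

*(iii) For every such urn, $C_0\le_{\rm lr}C_1\le_{\rm lr}\dots\le_{\rm lr}C_M$.*

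*If $\mathcal M$ has two members, or consists of consecutive integers, these are also equivalent to each of the following.*

*(iv) For every such urn, each $C_a$ is a Bernoulli sum.*

*(v) For every such urn, each $C_a$ is log-concave.*

For a general set $\mathcal M$, Section 3.1 shows that (iv) or (v) forces the difference of any two members to divide both. I have not determined which inadmissible sets with this property, such as $\{3,4,6\}$, satisfy (iv) or (v).

## 4 The distribution of intersection sizes

### 4.1 $N$ urns

Consider $N$ urns with the same $n$ categories. Each has admissible multiplicities, though the admissible set may vary between urns. We draw $a_k$ balls from urn $k$, independently across urns. Let $A_k$ be the set of categories seen, and let $X=|A_1\cap\dots\cap A_N|$.

Assume that each urn after the first either has equal multiplicities, or has its category labels permuted uniformly and independently at random. The second option describes a null model in which family sizes in different urns are unrelated. The law of $X$ then includes the randomness of the labels.

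Put $\pi_k(j)=\mathbb E\binom{|A_k|}j\big/\binom nj$. For $k\ge2$, symmetry shows that any given $j$ categories all lie in $A_k$ with probability $\pi_k(j)$. For $k=1$, this is the average probability over all sets of $j$ categories. Therefore

$$
\mathbb E\big((1+x)^X\big)=\sum_{j=0}^n\binom nj\pi_1(j)\cdots\pi_N(j)\,x^j.\tag{12}
$$

I use two classical theorems about real polynomials [10].

- *Schur–Szegő.* If $\sum_{j=0}^n\binom njf_jx^j$ has only real zeros and $\sum_{j=0}^n\binom njg_jx^j$ has only negative zeros, then $\sum_{j=0}^n\binom njf_jg_jx^j$ has only real zeros or vanishes identically. Degrees below $n$ are included by taking limits.
- *Hermite–Kakeya–Obreschkoff.* Two polynomials of the same degree with only real zeros have weakly interlacing zeros if and only if every non-zero real linear combination of them has only real zeros.

By Theorem 1, each polynomial $\sum_j\binom nj\pi_k(j)x^j=\mathbb E\big((1+x)^{|A_k|}\big)$ has only negative zeros. Repeated use of the first theorem in Equation 12 shows that $X$ is a Bernoulli sum.

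Now let $X^*$ be the intersection size when one further ball is drawn from urn $k$. Equation 12 is linear in the generating function of $|A_k|$. By Equation 10 and the second theorem, every non-zero real combination of the old and new generating functions of $|A_k|$ has only real zeros. The first theorem carries this property over to the generating functions of $X$ and $X^*$.

Their success probabilities therefore interlace in one order or the other. Here the second theorem is applied to the polynomials $x^nG(1-1/x)=\prod_j(x-p_j)$. The success probabilities sum to the means, and $\mathbb E(X)\le\mathbb E(X^*)$, which fixes the order. The mean itself is the coefficient of $x$ in Equation 12.

**Theorem 2.** *Suppose that each of $N$ urns has admissible multiplicities. Suppose also that each urn, with at most one exception, has equal multiplicities or independently and uniformly permuted labels. Then $X$ is a Bernoulli sum, and drawing one further ball from any urn gives $X\preceq X^*$. If urn $k$ has multiplicities $m_{ik}$ and $M_k$ balls, the mean is*

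$$
\mu=n\prod_{k=1}^N\left(1-\frac1n\sum_{i=1}^n\binom{M_k-m_{ik}}{a_k}\bigg/\binom{M_k}{a_k}\right).\tag{13}
$$

In particular, Kalinka's distribution for duplicates in one of two urns is a Bernoulli sum for all values of its parameters.

Neither hypothesis can simply be dropped. If every other urn is drawn in full, then $X=|A_1|$, and the counterexamples of Section 3 apply. For the second hypothesis, take two urns with fixed multiplicities $(2,1,1)$ and $(1,2,2)$, and draw two and four balls respectively. Then $\mathbb E(t^X)=(1+8t+21t^2)/30$, which has no real zero.

### 4.2 Enrichment and depletion tests

In the setting of Theorem 2, let $b=\min(n,a_1,\dots,a_N)\geq1$. Since $X\le b$, at most $b$ of its success probabilities are non-zero. Let $Y$ be binomial with $b$ trials and mean $\mu$. Hoeffding's comparison theorem [13] states that a sum of $b$ independent Bernoulli variables with mean $\mu$ satisfies, for integers $c$,

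$$
\mathbb P(X\ge c)\le\mathbb P(Y\ge c)\quad(c\ge\mu+1),\qquad
\mathbb P(X\le c)\le\mathbb P(Y\le c)\quad(c\le\mu-1).
$$

In these ranges, Equation 13 therefore supplies conservative one-tailed $P$-values at every sample size, without any nested sums. For singleton urns, $Y$ is the binomial approximation of [1]. Theorem 2 also implies that $X$ is log-concave and, by Darroch's theorem on Bernoulli sums [14], that every mode lies within 1 of $\mu$.

## 5 Related distributions: drawing with replacement

Suppose now that the draws are independent, with probabilities proportional to positive real weights on the $n$ categories. Again let $C_a$ count the categories seen in $a$ draws.

If the weights form an admissible set, we may rescale them to integers $m_i$. As the integer $L$ tends to infinity, sampling without replacement with multiplicities $Lm_i$ converges to sampling with replacement. The success probabilities are the zeros of the monic polynomial $x^nG_a(1-1/x)$, so they converge too. Hence each $C_a$ is a Bernoulli sum, and $C_a\preceq C_{a+1}$.

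The converse needs a different argument, because a set of categories no longer limits the number of draws it can supply. Take weights $1$ and $\rho=1+D$, where $D>0$ and $1/D$ is not an integer. The possible total weights of $j$ categories form the progression

$$
S_j=\{j,\ j+D,\ \dots,\ j\rho\}.
$$

Choose $c$ so large that the interval $[c+1,(c-1)\rho]$ contains two consecutive members $s_1<s_2$ of $S_c$. The progressions $S_{c-1}$ and $S_{c+1}$ both span this interval. They have step $D$ and are offset from $S_c$ by $\pm1$, which is not a multiple of $D$. Each therefore has a member strictly between $s_1$ and $s_2$.

Put $\gamma=(\log s_2-\log s_1)/D$ and $f(s)=\log s-\gamma s$. This function is strictly concave, with $f(s_1)=f(s_2)$. Hence

$$
\max_{S_c}f<\max_{S_{c-1}}f\qquad\text{and}\qquad\max_{S_c}f<\max_{S_{c+1}}f.\tag{14}
$$

For sample size $a$, take $\lceil e^{a\gamma(\rho+1-w)}\rceil$ categories of each weight $w\in\{1,\rho\}$, and let $Z_a$ be the sum of all the weights. Fix $j\in\{c-1,c,c+1\}$ and $s\in S_j$, and let $a\to\infty$.

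The number of sets of $j$ categories with total weight $s$ has order $e^{a\gamma((\rho+1)j-s)}$. Each is the set seen with probability between $(s^a-j(s-1)^a)/Z_a^a$ and $s^a/Z_a^a$. Summing over $s$ gives

$$
\lim_{a\to\infty}\frac1a\log\big(Z_a^a\,\mathbb P(C_a=j)\big)=\gamma(\rho+1)j+\max_{S_j}f .
$$

By Equation 14, for large $a$ we have

$$
\mathbb P(C_a=c)^2<\mathbb P(C_a=c-1)\,\mathbb P(C_a=c+1).
$$

**Theorem 3.** *For sampling with replacement using an admissible set of weights, every $C_a$ is a Bernoulli sum and $C_a\preceq C_{a+1}$. For a real number $\rho>1$, the following are equivalent.*

*(i) $\rho=(k+1)/k$ for some integer $k\ge1$.*

*(ii) $C_a$ is a Bernoulli sum for all $a$ and all numbers of categories of weights $1$ and $\rho$.*

*(iii) $C_a$ is log-concave in all these cases.*

By Newton's inequalities, a Bernoulli sum is ultra-log-concave, meaning that $\mathbb P(C_a=c)/\binom nc$ is log-concave in $c$. Theorem 3 thus identifies exactly the ratios of two probabilities for which Pemantle's conjecture [5, 6] holds. It fails for every other ratio, however close to 1.

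## Summary

I have examined which unequal multiplicities preserve the Bernoulli structure of the singleton intersection distributions. There are three main findings:

1. Interlacing Bernoulli sums, and a monotone likelihood ratio in the sample size, are each guaranteed exactly when the multiplicities lie in a multiple of some $\{2k,2k+1,2k+2\}$.
2. For two multiplicities, with or without replacement, the Bernoulli sum property and log-concavity are each guaranteed exactly when their ratio is $(k+1)/k$.
3. Intersections across admissible urns are Bernoulli sums when all but one urn have equal multiplicities or random labels. This includes the case of duplicates in one of two urns.

Two questions remain. One is which inadmissible sets, if any, always give Bernoulli sums even though interlacing can fail. The other is whether Theorem 2 holds when the same categories are duplicated in every urn.
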